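# Softmax attention learns staircase functions from logarithmically many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that plain gradient descent can be attribute-efficient on nonlinear targets. A softmax attention layer with diagonal weights and small initialization learns every merged-staircase function of $k$ out of $d$ Boolean variables from $O(\log d)$ samples. This is optimal in $d$, while known guarantees for gradient-trained networks on this class use at least order $d$ samples. All parameters are trained together on the unregularized empirical loss. The proof rests on a conservation law that ties each diagonal weight to the influence of its coordinate.

## 1 Introduction

A learning algorithm is *attribute-efficient* if its sample size grows only logarithmically with the number of irrelevant input coordinates [Lit88]. Gradient descent lacks this property when the first layer is fully connected and its initialization is rotation-invariant. It can then need $\Omega(d)$ samples to learn a single coordinate [Ng04, WKA20]. For *linear* targets the remedy is well understood: write each weight as a product, initialize near zero, and stop early [VKR19, ZYH19].

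For nonlinear targets, a standard test class is that of *staircase functions* such as $x_1+x_1x_2+x_1x_2x_3$, in which each monomial brings in at most one new variable [ABB+21, ABM22]. Neural networks are known to learn generic functions of this kind from $O(d)$ samples [ABM22], whereas greedy decision trees need only $O(\log d)$ [TKB24]. This exponential gap leaves a basic question open.

> *Can a network trained by plain gradient descent learn staircase functions from $O(\log d)$ samples?*

The difficulty is that $x_3$ looks like noise until $x_1$ and $x_2$ have been learned. One must follow training through a sequence of saddle points, and show that it leaves all of them before any irrelevant coordinate is picked up.

Boix-Adserà, Littwin, Abbe, Bengio and Susskind [BLA+23] introduced a way to follow such trajectories in nonlinear networks with diagonal weights. A conservation law reduces each small weight to one number, and these numbers race on a logarithmic scale during each plateau of the loss. Their theorem concerns a fixed problem in the limit of vanishing initialization, and it assumes that the trajectory is nondegenerate and stable. A sample complexity bound requires growing dimension and cannot rely on such assumptions.

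**Main finding.** The answer is yes. We consider the attention layer

$$f_{\mathsf{NN}}(x;\gamma,W,v)=\sqrt m\; v^\top \mathrm{smax}\big(W\,\mathrm{diag}(\gamma)\,x\big),\tag{1}$$

in which the input is the query, the rows of $W\in\mathbb R^{m\times d}$ are keys, and $v\in\mathbb R^m$ holds the values. We call the diagonal weights $\gamma_i$ *gates*. Gradient descent opens the gates of the relevant coordinates and no others.

**Theoretical contributions.**

**Theorem 1.1** (Informal statement). *Let $x$ be uniform on $\{\pm1\}^d$, let $|y|\le1$, and let $\mathbb E[y\mid x]$ be a fixed merged-staircase function of $k$ unknown coordinates. Train all parameters of (1) by gradient descent on $n\ge C\log d$ samples, starting from small gates. After training time $\Theta(\log d)$, the network is uniformly within $d^{-1/2}$ of the least-squares estimator that is told the relevant coordinates. Its excess risk is therefore $O(1/n+1/d)$.*

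The logarithmic sample size is optimal. The width and the number of steps are polynomial in $d$, with exponents that do not depend on the target. The result has three further features.

- Training uses one step size and one run. There is no penalty, projection, pruning, added noise or layerwise schedule.
- Every merged-staircase function is covered, with no genericity condition on its coefficients.
- The relevant coordinates may be dependent, and so may the irrelevant ones. Special cases include all monotone juntas under product distributions, and all juntas under almost every product distribution.

### 1.1 Related work

**Staircase functions.** [ABB+21] learn staircases in polynomial time with a sparsely connected network and layerwise coordinate descent. [ABM22] show that the merged-staircase property is necessary for two-layer mean-field networks to learn from $O(d)$ online samples. They prove it sufficient for generic coefficients, using layerwise training, and they exhibit symmetric staircases on which those networks fail. [ABM23] treat larger leaps. Our network differs from theirs and is much wider. In exchange, it needs exponentially fewer samples and has no exceptional targets. Gradient descent can also emulate general learning algorithms on networks wired for that purpose [AKM+21]. Our network has i.i.d. random keys and no such wiring.

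**Attribute efficiency with explicit selection.** Greedy variable selection learns staircases from $O(\log d)$ samples; see [TKB24] for trees. The closest gradient-based result is that of Ruan, Liu and Jordan [RLJ21], who recover hierarchical interactions from about $\log d$ samples. They use rounds of projected gradient descent on the coordinate weights of a kernel ridge objective, with explicit $\ell_1$ control. The implicit sparsity of such objectives is studied in [JLR21]. Other approaches prune the network [VE24] or reweight a kernel between fits [ZDDF25]. The observation that generic biases make juntas easy appears in [MOS03, KST09], and it is used for trees in [BDM20] and for networks in [CMM25].

**Diagonal weights and incremental learning.** Unregularized gradient descent on products of weights is known to exploit sparsity in linear regression [VKR19, ZYH19, LNHW21], phase retrieval [WR21] and single-index models [FYY23]. Those targets depend on one linear form. The comparison of signal and noise growth rates under early stopping comes from this literature. Saddle-to-saddle limits are described in [Ber23, PF23] for linear models and in [BLA+23] for nonlinear ones.

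From [BLA+23] we take the idea of combining a conservation law, a form of balancedness [DHL18], with logarithmic-scale tracking. We add a conservation law between the gates and the *values* of a softmax, and an escape argument that needs no assumption on the trajectory.

### 1.2 Paper organization

Section 2 describes the data and Section 3 the network. Section 4 states the main theorem and explains the mechanism, and Section 5 discusses limitations. Complete proofs are in Appendices A and B.

## 2 Preliminaries

We observe $n$ i.i.d. copies of $(x,y)\in\{\pm1\}^d\times[-1,1]$, and write $\mathbb E_n$ for the sample average. Gradient descent with step size $\eta$ is indexed by the training time $t\in\{0,\eta,2\eta,\dots\}$:

$$\theta_{t+\eta}=\theta_t-\eta\nabla\mathcal L(\theta_t),\qquad \mathcal L(\theta)=\tfrac12\,\mathbb E_n\big[(y-f_{\mathsf{NN}}(x;\theta))^2\big].\tag{2}$$

For $S\subseteq[d]$, let $x_S$ be the subvector indexed by $S$, and put

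$$\chi_S(x)=\prod_{i\in S}x_i,\qquad f_S=\mathbb E[y\mid x_S],\qquad \mu_i=\mathbb E[x_i].$$

**Assumption 2.1** (Staircase distribution). There is a set $J\subseteq[d]$ of size $k$ with the following properties.

- **(a)** Every value in $\{\pm1\}^J$ is taken by $x_J$ with probability at least $p$, where $0<p\le1/2$.
- **(b)** For every $i\notin J$, we have $\mathbb E[x_i-\mu_i\mid x_J]=0$ and $\mathbb E[y(x_i-\mu_i)\mid x_J]=0$.
- **(c)** For every $B\subsetneq J$, there is $i\in J\setminus B$ with $f_{B\cup\{i\}}\ne f_B$.

Part (b) holds if each single coordinate outside $J$ is independent of $(x_J,y)$. Those coordinates may depend on one another arbitrarily. Part (c) says that a predictor based on a proper subset of $J$ can always be improved by one more coordinate.

Fix $\lambda\in(0,1]$ such that $\|f_A-f_B\|_\infty\ge\lambda$ whenever $A,B\subseteq J$ and $f_A\neq f_B$. Such a $\lambda$ exists because there are finitely many pairs. We measure difficulty by

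$$K=1/(p\lambda),$$

which depends only on the law of $(x_J,y)$ and satisfies $K\ge\max(2,2^k)$.

The *oracle estimator* $\hat f_J(x)$ is the average label of the training points that agree with $x$ on $J$. It is the least-squares fit among all functions of $x_J$.

## 3 Attention layers with diagonal weights

**Definition 3.1.** The network is (1), with trainable parameters $\theta=(\gamma,W,v)$. At initialization, $\gamma_i=\alpha$ for all $i$, the entries of $W$ are independent uniform signs, and $v=0$.

The following idealization shows what a wide network computes.

**Example 3.2** (One key for each point of the cube). Let the keys be all points $w\in\{\pm1\}^d$, held fixed. Expand the scaled values as $\sqrt m\,v_w=\sum_S a_S\chi_S(w)$, so that $v\mapsto(a_S)$ is an isometry. Put $\rho_i=\tanh\gamma_i$ and $\rho^S=\prod_{i\in S}\rho_i$. Since

$$e^{\gamma_ix_iw_i}=\cosh(\gamma_i)\,(1+\rho_ix_iw_i),\tag{3}$$

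the softmax is the product distribution on keys with means $\rho_ix_i$. Hence

$$f_{\mathsf{NN}}(x)=\sum_{S\subseteq[d]}a_S\,\rho^S\chi_S(x).\tag{4}$$

This is the noise operator of Boolean analysis [O'D14] applied to the values, with a trainable noise level in each coordinate.

## 4 Attribute-efficient learning with diagonal weights

**Theorem 4.1** (Gradient descent matches the oracle). *There is an absolute constant $c$ for which the following holds. Suppose Assumption 2.1 holds. Let $\tau\ge\tau_0:=K^{c(k+1)}$, $\delta\in(0,1)$ and $d\ge d_0(K,\tau)$, and take*

$$\alpha=d^{-1.2},\qquad m\ge d^6,\qquad \eta\le d^{-4},\qquad n\ge K^c\,\tau^2\log(d/\delta).$$

*With probability at least $1-\delta-e^{-d}$, every iterate of (2) with $\tau_0\log d\le t\le\tau\log d$ satisfies*

$$\max_{x\in\{\pm1\}^d}\big|f_{\mathsf{NN}}(x;\theta_t)-\hat f_J(x)\big|\le d^{-1/2}.$$

*At these times, $\gamma_i\ge 1/(2\sqrt K)$ for $i\in J$, and $0<\gamma_i\le d^{-1.1}$ for $i\notin J$.*

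**Application: juntas under product distributions.** Suppose that the coordinates of $x$ are independent and $\mathbb E[y\mid x]=h(x_I)$. Here $h$ depends on all of its arguments, and $|\mu_i|<1$ for $i\in I$.

Starting from $B=\emptyset$, add a coordinate $i\in I$ with $f_{B\cup\{i\}}\ne f_B$ for as long as one exists. We call the final set $J$ the *closure*.

Following [ABM22], $h$ is a *merged-staircase function* if the sets in its Fourier support can be ordered so that each has at most one element outside the union of its predecessors.

**Corollary 4.2.** *There are constants $\tau_*$ and $C_*$, depending only on $h$ and $(\mu_i)_{i\in I}$, with the following property. Let $d$ be large, let $n\ge C_*\log(d/\delta)$, and take $\alpha,m,\eta$ as above. With probability at least $1-2\delta-e^{-d}$, all iterates with $\tau_*\log d\le t\le2\tau_*\log d$ satisfy*

$$\mathbb E_x\big[(f_{\mathsf{NN}}(x;\theta_t)-f_J(x))^2\big]\le \frac{C_*\log(2/\delta)}{n}+\frac2d ,$$

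*where $J$ is the closure. We have $f_J=h$ in each of the following cases:*

1. *$x_I$ is uniform and $h$ is a merged-staircase function;*
2. *$h$ is monotone;*
3. *$h$ is arbitrary and $(\mu_i)_{i\in I}$ lies outside a Lebesgue-null set.*

*If $x_I$ is uniform and $h$ is not a merged-staircase function, then $f_J\ne h$, and these iterates have excess risk bounded away from zero.*

Thus, for uniform inputs and on this time scale, the network learns exactly the merged-staircase functions.

**Optimality.** The usual counting argument shows that order $\log d$ samples are necessary. Let $x$ be uniform and $y=x_i$, with $i$ uniform in $[d]$. A predictor has squared error below $1/2$ for at most one $i$. Given the inputs and its own randomness, a learner can output at most $2^n$ predictors. It therefore succeeds with probability at most $2^n/d$.

### 4.1 Intuition for attribute efficiency

We explain the mechanism for gradient flow in Example 3.2. Let $r_S$ be the empirical correlation of the residual with $\chi_S$. For each coordinate, define a scalar and three vectors:

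$$u_i=\sinh\gamma_i,\qquad b_i=(a_S)_{S\ni i},\qquad g_i=(\rho^{S\setminus\{i\}}r_S)_{S\ni i},\qquad G_i=\frac{g_i}{\cosh\gamma_i}.\tag{5}$$

Differentiating (4) gives $\dot a_S=\rho^Sr_S$ and $\dot\gamma_i=(1-\rho_i^2)\langle b_i,g_i\rangle$. Equivalently,

$$\dot u_i=\langle b_i,G_i\rangle,\qquad \dot b_i=u_iG_i.\tag{6}$$

These are the equations of a pair of diagonal weights in [BLA+23], except that one member of the pair is now a vector of Fourier coefficients.

**Lemma 4.3** (Conservation law). *Along (6), $\sinh^2\gamma_i-\sum_{S\ni i}a_S^2=\sinh^2\alpha$.*

*Proof.* Both $u_i^2$ and $\|b_i\|^2$ have derivative $2u_i\langle b_i,G_i\rangle$, and $b_i(0)=0$. ∎

The sum in the lemma is the influence of coordinate $i$ on the values. The law has two consequences. If the predictor depends appreciably on $x_i$, then gate $i$ is open. Also, no gate falls below $\alpha$, so every gate stays within $\log(1/\alpha)$ of opening on the logarithmic scale.

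**Plateaus.** The loss is bounded, so the gradient is small except during a bounded total time. When the gradient is small, the residual is nearly orthogonal to all monomials in the open coordinates. The predictor is then close to some conditional mean $f_B$.

**Leaving a plateau takes time $O(\log d)$.** If $B\ne J$, the staircase property provides a coordinate $i$ with $\|G_i\|$ bounded below. Since $G_i$ varies slowly and $\|b_i\|\le u_i$, equation (6) gives

$$\ddot u_i\ge u_i\big(\|G_i\|^2-\|\dot G_i\|\big)\ge\nu^2u_i$$

for a constant $\nu>0$. Such a function can stay in $[\alpha,1]$ only for time $O(\log(1/\alpha))$. This argument allows gates to open simultaneously, or to close and reopen.

**Irrelevant gates lose the race.** On a plateau, an irrelevant gate grows at exponential rate $O(\sqrt{(\log d)/n})$. For $n\ge C\log d$, this rate is a small constant. During the whole of training, the gate therefore covers only a small fraction of its logarithmic distance to opening.

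## 5 Discussion

Small initialization of one diagonal layer, together with early stopping, is enough for gradient descent to perform nonlinear variable selection at the optimal sample size in $d$.

**Limitations.** The conservation law uses both the softmax and the Boolean inputs. The exponents in the width and the step size are large, and we have not optimized them. At this width the keys barely move, so feature learning takes place in the gates. The constants grow quickly with $k$, and choosing the stopping time requires an upper bound on $K$. Assumption 2.1(b) excludes irrelevant coordinates that are correlated with relevant ones, although the proof only uses its approximate form (8) below. The negative part of Corollary 4.2 concerns the stated time window only.

**Future directions.** It would be interesting to obtain the same sample size at constant width, or with activations such as GELU. Another question is whether gradient descent stays attribute-efficient when the inputs form a Markov random field, where irrelevant gates may open temporarily.

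## A Proof of attribute-efficient learning (Theorem 4.1)

### A.1 Conventions and the good event

The letter $C$ denotes quantities between $1$ and $K^{O(1)}$, with an absolute exponent. They do not depend on $\tau$ or $d$. The notations $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ with $K$ and $\tau$ fixed, uniformly in everything else. The notation $\tilde O(\cdot)$ also hides powers of $\log d$. Set

$$T=\tau\log d,\qquad \omega=p\lambda/20,\qquad \varepsilon=K^{-c_1}/\tau .$$

We take the absolute constant $c_1$ large enough that each of the finitely many terms $C\varepsilon$ below satisfies

$$C\varepsilon\le\min\{p\omega/5,\;1/(20\tau)\}.\tag{7}$$

We require of the sample that, for all $S\subseteq J$, $i\notin J$ and $Y\in\{1,y\}$,

$$\big|(\mathbb E_n-\mathbb E)[Y\chi_S]\big|\le\varepsilon,\qquad \big|\mathbb E_n[Y\chi_S\,(x_i-\mu_i)]\big|\le\varepsilon.\tag{8}$$

The second statistic has mean zero by Assumption 2.1(b). By Hoeffding's inequality, (8) fails with probability at most $2^{k+3}d\,e^{-n\varepsilon^2/8}$. This is at most $\delta$ when $c$ is large enough.

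We require of the initial keys $w_1,\dots,w_m$ that they form a small-bias set [NN93]:

$$\Big|\frac1m\sum_{j}\chi_S(w_j)\Big|\le\beta:=2d^{-2.5}\qquad\text{for all nonempty }S\subseteq[d].\tag{9}$$

This fails with probability at most $2^{d+1}e^{-m\beta^2/2}\le e^{-d}$. The rest of the proof is deterministic and assumes (8) and (9).

### A.2 Tracking the Fourier coefficients of the values

Let $\rho_i=\tanh\gamma_i$. Along the actual iterates of gradient descent, define $a_S(0)=0$ and

$$a_S(t+\eta)=a_S(t)+\eta\,\rho^S(t)\,\mathbb E_n\big[(y-f_{\mathsf{NN}}(x;\theta_t))\chi_S\big].\tag{10}$$

Interpolate $a_S$ and $\gamma_i$ linearly between iterates. At all times, put

$$\bar f=\sum_{S\subseteq[d]}a_S\rho^S\chi_S,\qquad F=\sum_{S\subseteq J}a_S\rho^S\chi_S,\qquad r_S=\mathbb E_n[(y-\bar f)\chi_S],$$

$$\bar{\mathcal L}=\tfrac12\mathbb E_n[(y-\bar f)^2],\qquad V=\Big(\sum_S(\rho^Sr_S)^2\Big)^{1/2}.$$

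Define $u_i,b_i,g_i,G_i$ by (5). All these quantities are locally Lipschitz in time, and statements about their derivatives hold almost everywhere.

Let $T^*$ be the largest time in $[0,T]$ such that, throughout $[0,T^*]$,

$$\bar{\mathcal L}\le1\qquad\text{and}\qquad\max_{i\notin J}|\gamma_i|\le d^{-1.1}.\tag{11}$$

Both inequalities are strict at time $0$. On $[0,T^*]$ we have

$$|r_S|\le\sqrt2,\qquad\sum_S|\rho^S|=\prod_i(1+|\rho_i|)\le M:=3\cdot2^k .\tag{12}$$

The next lemma accounts for the finite width, the motion of the keys and the discrete steps. It is proved in Appendix B.2.

**Lemma A.1** (Approximate dynamics). *There is $\xi=\tilde O(d^{-2.5})$ such that the following holds on $[0,T^*]$. Every iterate satisfies $\|f_{\mathsf{NN}}-\bar f\|_\infty\le\xi$. Moreover, $\sum_S|a_S|=\tilde O(1)$ and*

$$\dot a_S=\rho^Sr_S+e_S,\qquad\dot\gamma_i=(1-\rho_i^2)\langle b_i,g_i\rangle+e_i',$$

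*where $\sum_S|e_S|\le\xi$ and $|e_i'|\le\xi$ for every $i$.*

### A.3 The conservation law and its consequences

**Lemma A.2** (Approximate conservation). *On $[0,T^*]$, every $i\in[d]$ satisfies $u_i\ge\alpha/2$ and $\|b_i\|\le u_i$. Furthermore,*

$$\dot u_i=\langle b_i,G_i\rangle+\tilde O(\xi),\qquad\dot b_i=u_iG_i+\tilde O(\xi).\tag{13}$$

*Proof.* Let $D=u_i^2-\|b_i\|^2$. We have $\|b_i\|=\tilde O(1)$. As long as $D\le1$, it follows that $\cosh\gamma_i=\tilde O(1)$, and Lemma A.1 gives (13). The main terms of $\dot D$ cancel, so $\dot D=\tilde O(\xi)$. Since $\alpha^2=d^{-2.4}$,

$$D=\sinh^2\alpha+\tilde O(d^{-2.5})=(1+o(1))\alpha^2 .$$

Hence $D$ never reaches $1$, and this estimate holds on all of $[0,T^*]$. It gives $|u_i|\ge\max(\alpha/2,\|b_i\|)$, and $u_i$ stays positive by continuity. ∎

In particular, $|a_S|\le u_i$ whenever $i\in S$. We will also use that $u_i\le2\rho_i$ when $\rho_i\le1/2$.

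**Lemma A.3** (Basic estimates). *The following hold on $[0,T^*]$.*

1. *$\|g_i\|\le2M$ and $\rho_i\|g_i\|\le V\le2M$ for every $i$.*
2. *$\frac{d}{dt}\bar{\mathcal L}\le-V^2+2\xi$. Consequently $\bar{\mathcal L}\le\frac12+o(1)$ and $\int_0^{T^*}V^2\,dt\le1$.*
3. *$|\dot V|$ and $\|\dot G_i\|$ are at most $CV+o(1)$.*
4. *$\|\bar f-F\|_\infty\le C\alpha$ and $\|F\|_\infty\le C$.*

*Proof.* Part 1 follows from (12) and the definitions.

For part 2, let $h_i=(1-\rho_i^2)\langle b_i,g_i\rangle=-\partial\bar{\mathcal L}/\partial\gamma_i$. Then

$$\frac{d\bar{\mathcal L}}{dt}=-\sum_S\rho^Sr_S(\rho^Sr_S+e_S)-\sum_ih_i(h_i+e_i')\le-V^2+\sqrt2\,\xi+\frac{d\,\xi^2}4 .$$

The claims follow because $d\,\xi=o(1)$, $T\xi=o(1)$ and $\bar{\mathcal L}(0)\le\frac12$.

For part 3, note that $(1-\rho_i^2)u_i\le\rho_i$, so $|h_i|\le\rho_i\|g_i\|$. We bound this by $V$ for $i\in J$ and by $2Md^{-1.1}$ for $i\notin J$. This gives

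$$\sum_i|\dot\gamma_i|\le kV+o(1),\qquad \sum_S\Big|\frac{d\rho^S}{dt}\Big|\le M\sum_i|\dot\gamma_i|\le CV+o(1).$$

Also $|\partial\bar f/\partial\gamma_i|\le(1-\rho_i^2)u_iM\le M$. Therefore

$$\max_S|\dot r_S|\le\Big\|\frac{d\bar f}{dt}\Big\|_\infty\le\sum_S\rho^S|\dot a_S|+M\sum_i|\dot\gamma_i|\le CV+o(1).$$

By the product rule and (12), the derivatives of the vectors $(\rho^Sr_S)_S$ and $g_i$ have $\ell_1$ norm at most $CV+o(1)$. Finally, $\|\dot G_i\|\le\|\dot g_i\|+\|g_i\||\dot\gamma_i|$.

For part 4,

$$\|\bar f-F\|_\infty\le\sum_{i\notin J}\sum_{S\ni i}|a_S|\rho^S\le M\sum_{i\notin J}u_i\rho_i\le2Md^{-1.2}.$$

Together with $\bar{\mathcal L}\le1$, this gives $\mathbb E_n[F^2]\le9$. Lemma B.1(1) then bounds $\|F\|_\infty$. ∎

Combining part 4 with Lemma B.1(3), we obtain for all $S\subseteq J$ and $i\notin J$ that

$$\big|r_S-\mathbb E[(y-F)\chi_S]\big|\le C\varepsilon+o(1),\qquad\big|r_{S\cup\{i\}}-\mu_ir_S\big|\le C\varepsilon+o(1).\tag{14}$$

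### A.4 Irrelevant gates stay closed

**Lemma A.4.** *We have $T^*=T$.*

*Proof.* Fix $i\notin J$. The entries of $g_i$ are $\rho^Sr_{S\cup\{i\}}$, for $S\subseteq[d]\setminus\{i\}$. Those with $S\not\subseteq J$ have total absolute value at most $2M\sum_{j\notin J}\rho_j=o(1)$. By (14), each entry with $S\subseteq J$ is at most $V+C\varepsilon+o(1)$ in absolute value. Hence

$$\|g_i\|\le2^kV+C\varepsilon+o(1).$$

Lemma A.2 gives $\frac d{dt}\log u_i\le\|g_i\|+\tilde O(\xi/\alpha)$. By Cauchy–Schwarz and Lemma A.3(2), $\int_0^{T^*}V\,dt\le\sqrt T=o(\log d)$. Integrating and using (7), we get

$$\log\frac{u_i(t)}{u_i(0)}\le\big(C\varepsilon\tau+o(1)\big)\log d\le\Big(\frac1{20}+o(1)\Big)\log d .$$

Thus $\gamma_i\le u_i\le d^{-1.15+o(1)}$ on $[0,T^*]$. Since also $\bar{\mathcal L}\le\frac12+o(1)$, both inequalities in (11) are strict at $T^*$. By continuity, $T^*=T$. ∎

### A.5 The predictor on a plateau

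Define

$$\rho_*=(\lambda\,2^{-k-2})^{1/2},\qquad\kappa=\rho_*^k\,p\lambda/2,\qquad\zeta=(p\omega\,2^{-k-1}/5)^{1/2},$$

$$\sigma=\min\Big\{\frac{\zeta^kp\omega}5,\;\frac\kappa2,\;\frac{\kappa^2}{16C_0}\Big\},$$

where $C_0$ is the constant in Lemma A.3(3). Then $\rho_*,\zeta\le1/2$, and both $1/\kappa$ and $1/\sigma$ are at most $K^{O(k+1)}$. We call a time *quiet* if $V\le\sigma$.

**Lemma A.5** (Quiet predictors are near conditional means). *At each quiet time in $[0,T]$, there is $A\subseteq J$ with $\|F-f_A\|_\infty\le\omega$.*

*Proof.* Let $A=\{i\in J:\rho_i\ge\zeta\}$ and $F^A=\sum_{S\subseteq A}a_S\rho^S\chi_S$. If $S\subseteq J$ contains some $i\notin A$, then $|a_S|\rho^S\le u_i\rho_i\le2\zeta^2$. Therefore

$$\|F-F^A\|_\infty\le2^{k+1}\zeta^2=p\omega/5 .$$

For $S\subseteq A$ we have $|r_S|\le\sigma\zeta^{-k}\le p\omega/5$. By (14) and (7),

$$\big|\mathbb E[(y-F^A)\chi_S]\big|\le3p\omega/5+o(1).$$

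Lemma B.1(2) gives $\|f_A-F^A\|_\infty\le3\omega/5+o(1)$, and the triangle inequality completes the proof. ∎

**Lemma A.6** (Coordinates in use have open gates). *Let $A\subseteq J$, and let $B$ be the set of coordinates on which $f_A$ depends. Then $f_A=f_B$. At any time in $[0,T]$ with $\|F-f_A\|_\infty\le\lambda/4$, we have $\rho_j\ge\rho_*$ for all $j\in B$.*

*Proof.* The identity $f_A=f_B$ follows from the tower property.

Fix $j\in B$, and let $x^j$ denote $x$ with coordinate $j$ flipped. Since $f_B$ depends on $x_j$, it differs from $f_{B\setminus\{j\}}$. The difference is therefore at least $\lambda$ in absolute value at some $x$. The value $f_{B\setminus\{j\}}(x)$ is a convex combination of $f_B(x)$ and $f_B(x^j)$, so $|f_B(x)-f_B(x^j)|\ge\lambda$. It follows that

$$\lambda/2\le|F(x)-F(x^j)|\le2\sum_{j\in S\subseteq J}|a_S|\rho^S\le2^ku_j\rho_j .$$

If $\rho_j\le1/2$, the right side is at most $2^{k+1}\rho_j^2$, which gives $\rho_j\ge\rho_*$. Otherwise $\rho_j>1/2\ge\rho_*$. ∎

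### A.6 Leaving a plateau in time $O(\log d)$

**Lemma A.7.** *Let $\mathcal I\subseteq[0,T]$ be a closed interval of quiet times, of length greater than $12\kappa^{-1}\log d$. Then $\|F-f_J\|_\infty\le\omega$ on $\mathcal I$.*

*Proof.* Distinct conditional means are at least $\lambda>2\omega$ apart. By Lemma A.5 and continuity, $F$ stays within $\omega$ of a single one throughout $\mathcal I$. Write it as $f_B$, where $B$ is the set of coordinates on which it depends. Suppose for a contradiction that $B\ne J$.

*Step 1: one coordinate has a large growth rate throughout $\mathcal I$.* By Assumption 2.1(c), there is $i\in J\setminus B$ with $\|f_{B\cup\{i\}}-f_B\|_\infty\ge\lambda$. By Lemma B.1(2), some $S\subseteq B\cup\{i\}$ satisfies

$$\big|\mathbb E[(y-f_B)\chi_S]\big|\ge p\lambda .$$

This set contains $i$, because $y-f_B$ is orthogonal to all functions of $x_B$. By (14), on $\mathcal I$ we have

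$$|r_S|\ge p\lambda-\omega-C\varepsilon-o(1)\ge p\lambda/2 .$$

Lemma A.6 now gives $\|g_i\|\ge\rho^{S\setminus\{i\}}|r_S|\ge\kappa$.

It follows that $\rho_i\le V/\kappa\le1/2$, so $u_i\le1$ and $\cosh\gamma_i\le2$. Put $\nu=\kappa/4$. By Lemma A.3(3) and the choice of $\sigma$, on $\mathcal I$ we have

$$\alpha/2\le u_i\le1,\qquad\|G_i\|^2\ge4\nu^2,\qquad\|\dot G_i\|\le2\nu^2 .$$

*Step 2: its gate cannot stay in this range.* Let $q=\langle b_i,G_i\rangle$. By (13) and $\|b_i\|\le u_i$,

$$\dot u_i=q+\tilde O(\xi),\qquad\dot q=u_i\|G_i\|^2+\langle b_i,\dot G_i\rangle+\tilde O(\xi)\ge2\nu^2u_i-\tilde O(\xi).$$

Put $z_\pm=\nu u_i\pm q$. For large $d$, the quantity $\nu^2u_i\ge\nu^2\alpha/2$ exceeds the error terms. Hence

$$\dot z_+\ge\nu z_+,\qquad\dot z_-\le-\nu z_- .$$

At the midpoint of $\mathcal I$, one of $z_+$ and $z_-$ is at least $\nu u_i\ge\nu\alpha/2$. If it is $z_+$, follow it forward in time, and otherwise follow $z_-$ backward. At the corresponding endpoint, its value is at least $e^{\nu|\mathcal I|/2}\,\nu\alpha/2$. But $|z_\pm|\le1+2M$ on $\mathcal I$. Therefore

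$$|\mathcal I|\le\frac2\nu\big(1.2\log d+O(1)\big)\le\frac{12\log d}\kappa,$$

which is a contradiction. ∎

### A.7 Concluding the proof of Theorem 4.1

**Reaching the last plateau.** By Lemma A.3, $V$ is $C_1$-Lipschitz for some $1\le C_1\le K^{O(1)}$. Suppose an interval of length at least $1$ contains a time with $V>\sigma$. Then $V\ge\sigma/2$ on a subinterval of length $\sigma/(2C_1)$, so the interval contributes at least $\sigma^3/(8C_1)$ to $\int V^2\,dt$.

Let $N=\lfloor8C_1/\sigma^3\rfloor+1$, and take $c$ large enough that

$$\tau_0\ge13N/\kappa+2/\kappa^2 .$$

Consider the first $N$ consecutive intervals of length $13\kappa^{-1}\log d$. Since $\int_0^T V^2\,dt\le1$, one of them consists of quiet times. By Lemma A.7, there is a time $t_1\le13N\kappa^{-1}\log d$ with $\|F(t_1)-f_J\|_\infty\le\omega$.

**Staying there.** Lemma B.1 gives $\|\hat f_J-f_J\|_\infty\le C\varepsilon\le\omega$. Let

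$$\Delta=\bar{\mathcal L}-\tfrac12\mathbb E_n[(y-\hat f_J)^2].$$

Since $\hat f_J$ is the empirical projection of $y$ onto functions of $x_J$, Lemma A.3(4) gives

$$\Delta=\tfrac12\mathbb E_n[(F-\hat f_J)^2]+O(\alpha).\tag{15}$$

For $t\in[t_1,T]$, Lemma A.3(2) gives $\Delta(t)\le\Delta(t_1)+o(1)$. Hence $\mathbb E_n[(F-\hat f_J)^2]\le4\omega^2+o(1)$. By Lemma B.1(1),

$$\|F-f_J\|_\infty\le2\omega/p+\omega+o(1)\le\lambda/4 .$$

Assumption 2.1(c) with $B=J\setminus\{j\}$ shows that $f_J$ depends on every $j\in J$. By Lemma A.6, on $[t_1,T]$ we have

$$\gamma_j\ge\rho_j\ge\rho_*\ge1/(2\sqrt K)\qquad\text{for all }j\in J .$$

Together with Lemmas A.2 and A.4, this proves the claims about the gates.

**Converging to the oracle.** On $[t_1,T]$, the empirical part of Lemma B.1(2) gives

$$V\ge\rho_*^k\max_{S\subseteq J}|r_S|\ge\rho_*^k\,\frac p2\,\|F-\hat f_J\|_\infty-O(\alpha)\ge\kappa\|F-\hat f_J\|_\infty-O(\alpha).$$

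By (15), $V^2\ge\kappa^2\Delta-O(\alpha)$. Lemma A.3(2) then gives $\dot\Delta\le-\kappa^2\Delta+O(\alpha)$, so

$$\Delta(t)\le e^{-\kappa^2(t-t_1)}+O(\alpha).$$

For $t\ge\tau_0\log d$, the first term is at most $d^{-2}$. By (15) and Lemma B.1(1), $\|F-\hat f_J\|_\infty=O(\sqrt\alpha)=O(d^{-0.6})$. Finally, Lemmas A.1 and A.3(4) give $\|f_{\mathsf{NN}}-F\|_\infty=O(\alpha)$ at every iterate. The total error is at most $d^{-1/2}$ for large $d$. ∎

## B Technical lemmas

### B.1 Functions of the relevant coordinates

**Lemma B.1.** *Assume (8) with $\varepsilon\le p/2$. Let $A\subseteq J$, and let $\varphi$ be a function of $x_A$.*

1. *Every value of $x_J$ has empirical frequency at least $p/2$, and $\|\varphi\|_\infty\le p^{-1}\,\mathbb E_n[\varphi^2]^{1/2}$.*
2. *We have*
$$p\,\|f_A-\varphi\|_\infty\le\max_{S\subseteq A}\big|\mathbb E[(y-\varphi)\chi_S]\big|,\qquad\frac p2\,\|\hat f_J-\varphi\|_\infty\le\max_{S\subseteq J}\big|\mathbb E_n[(y-\varphi)\chi_S]\big| .$$
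3. *For $S\subseteq J$ and $i\notin J$, both $|(\mathbb E_n-\mathbb E)[(y-\varphi)\chi_S]|$ and $|\mathbb E_n[(y-\varphi)\chi_S(x_i-\mu_i)]|$ are at most $(1+2^k\|\varphi\|_\infty)\varepsilon$.*

*Proof.* For $z\in\{\pm1\}^A$,

$$\mathbf 1\{x_A=z\}=2^{-|A|}\sum_{S\subseteq A}\chi_S(z)\chi_S(x).$$

By (8), empirical and true frequencies therefore differ by at most $\varepsilon$. This proves part 1, since $\sqrt{2/p}\le1/p$.

For part 2, multiply the identity by $y-\varphi$ and take expectations. The left side becomes $\mathbb P(x_A=z)\,(f_A-\varphi)(z)$. The empirical statement is proved in the same way, with $J$ in place of $A$.

For part 3, expand $\varphi\chi_S$ into at most $2^k$ monomials. Each coefficient is at most $\|\varphi\|_\infty$ in absolute value, so (8) gives the bound. ∎

### B.2 Finite width and discrete steps (proof of Lemma A.1)

Write $f=f_{\mathsf{NN}}$ and $R=y-f$, and put

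$$s_j=\sqrt m\,v_j,\qquad \pi_j(x)=m\,\mathrm{smax}(W\mathrm{diag}(\gamma)x)_j .$$

Let $\mathbb E_j$ denote the average over $j\in[m]$. Then $\mathbb E_j[\pi_j]=1$ and $f=\mathbb E_j[s_j\pi_j]$. One step of (2) is

$$\begin{aligned}
s_j&\leftarrow s_j+\eta\,\mathbb E_n[R\,\pi_j],\\
\gamma_i&\leftarrow\gamma_i+\eta\,\mathbb E_n\big[R\,x_i\,\mathbb E_j[\pi_j(s_j-f)W_{ji}]\big],\\
W_{ji}&\leftarrow W_{ji}+(\eta/m)\,\mathbb E_n[R\,\pi_j(s_j-f)\gamma_ix_i].
\end{aligned}$$

For a function $P$ on $\{\pm1\}^d$, let $\|P\|_{\hat 1}$ be the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative and dominates $\|P\|_\infty$. With $\mathbb E_w$ denoting the uniform average over the cube, (9) gives

$$\big|\mathbb E_j[P(w_j)]-\mathbb E_w[P(w)]\big|\le\beta\,\|P\|_{\hat 1}.\tag{16}$$

Define

$$a(w)=\sum_Sa_S\chi_S(w),\qquad\phi_x(w)=\prod_i(1+\rho_ix_iw_i)=\sum_S\rho^S\chi_S(x)\chi_S(w),$$

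where $w_i$ in the product is the $i$-th coordinate of the argument $w$. On $[0,T^*]$ we have $\|\phi_x\|_{\hat1}\le M$. Also $\mathbb E_w[\phi_x]=1$ and $\mathbb E_w[a\phi_x]=\bar f(x)$.

**At the iterates.** We show by induction that every iterate with $t\le T^*$ satisfies

$$\mathbb E_n|R|\le2,\qquad\max_{j,x}\pi_j(x)\le2M,\qquad\max_{j,i}|W_{ji}|\le2.\tag{17}$$

Suppose (17) holds at all iterates before $t$. Summing the updates in order gives, at all iterates up to and including $t$,

$$|s_j|,\,|f|\le4MT,\qquad\|a\|_{\hat1}\le2MT,\qquad|\gamma_i|=\tilde O(1),\qquad|W_{ji}-W_{ji}(0)|=\tilde O(1/m).$$

The hidden constants come only from (12) and (17), so they do not grow during the induction.

Each logit therefore differs by $\tilde O(d/m)$ from the logit computed with the initial keys. By (3) and (16),

$$\pi_j(x)=\big(1+\tilde O(d/m)\big)\frac{\phi_x(w_j)}{\mathbb E_l[\phi_x(w_l)]}=\phi_x(w_j)+\tilde O(\beta).$$

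By (10), one step increases $a(w)$ by $\eta\,\mathbb E_n[R\,\phi_x(w)]$. Comparing this with the update of $s_j$ gives $s_j=a(w_j)+\tilde O(\beta)$. Applying (16) to $a\phi_x$, we obtain

$$f(x)=\bar f(x)+\tilde O(\beta)\qquad\text{for all }x .$$

In particular, $\mathbb E_n|R|\le\sqrt2+o(1)$. This establishes all three bounds in (17) at time $t$.

Next, $\phi_x$ is the density of the product distribution with means $\rho_ix_i$. Under that distribution, the covariance of $\chi_S$ and $\chi_{\{i\}}$ is $(1-\rho_i^2)\rho^{S\setminus\{i\}}\chi_{S\setminus\{i\}}(x)$ if $i\in S$, and it is zero otherwise. Applying (16) to $\phi_x\cdot(a-\bar f(x))\cdot\chi_{\{i\}}$ gives

$$x_i\,\mathbb E_j[\pi_j(s_j-f)W_{ji}]=(1-\rho_i^2)\sum_{S\ni i}a_S\rho^{S\setminus\{i\}}\chi_S(x)+\tilde O(\beta).$$

Substitute this into the update of $\gamma_i$. In that update and in (10), replace $\mathbb E_n[R\chi_S]$ by $r_S+\tilde O(\beta)$. Using (12), we obtain the two equations of Lemma A.1 with errors $\tilde O(\beta)$, where the right sides are evaluated at the most recent iterate.

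**Between iterates.** Within one step, $(a_S)_S$ changes by at most $2M\eta$ in $\ell_1$ norm, and $\gamma$ changes by $\tilde O(d\eta)$ in $\ell_1$ norm. By (12), as long as $t\le T^*$, the vector $(\rho^S)_S$ changes by $\tilde O(d\eta)$ in $\ell_1$ norm. Hence $\bar f$ and every $r_S$ change by $\tilde O(d\eta)$.

It follows that $(\rho^Sr_S)_S$ changes by $\tilde O(d\eta)$ in $\ell_1$ norm, and each $(1-\rho_i^2)\langle b_i,g_i\rangle$ changes by $\tilde O(d\eta)$. Since $d\eta\le d^{-3}\le\beta$, the lemma holds with $\xi=\tilde O(\beta)$. ∎

### B.3 Product distributions (proof of Corollary 4.2)

Let $B\subseteq I$ and $i\in I\setminus B$. We have $f_{B\cup\{i\}}\ne f_B$ exactly when $f_{B\cup\{i\}}$ depends on $x_i$. This property passes to every $B'$ with $B\subseteq B'\subseteq I\setminus\{i\}$. Indeed, by independence, $f_{B\cup\{i\}}$ is obtained from $f_{B'\cup\{i\}}$ by averaging out the coordinates in $B'\setminus B$.

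**The closure satisfies Assumption 2.1.** Part (a) holds because $|\mu_i|<1$ for $i\in I$. For $i\notin J$ we have $f_{J\cup\{i\}}=f_J$, which together with independence gives part (b). For part (c), list $J$ in the order in which it was built. Given $B\subsetneq J$, let $i$ be the first listed element outside $B$. All its predecessors lie in $B$, so $f_{B\cup\{i\}}\ne f_B$ by the previous paragraph.

**The risk bound.** Apply Theorem 4.1 with $\tau_*=\tau_0$ and $\tau=2\tau_0$. By Hoeffding's inequality, with probability at least $1-\delta$,

$$\max_{S\subseteq J}\big|\mathbb E_n[(y-f_J)\chi_S]\big|^2\le\frac{8\log(2^{k+1}/\delta)}n .$$

Lemma B.1(2) then gives $\|\hat f_J-f_J\|_\infty^2\le C\log(2/\delta)/n$, and the bound follows.

**Uniform inputs.** Here $f_{B\cup\{i\}}\ne f_B$ exactly when some set $S$ in the Fourier support of $h$ has $S\setminus B=\{i\}$. Suppose $h$ is a merged-staircase function and $B\subsetneq I$. The first set in its ordering that is not contained in $B$ has exactly one element outside $B$. Hence the construction of the closure cannot stop at $B$, and $J=I$.

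Conversely, suppose $J=I$. Sort the Fourier support by the position of each set's last element in the construction of $J$. Every coordinate is the last element of some set, so this is a merged-staircase ordering.

If $h$ is not a merged-staircase function, we therefore have $J\ne I$ and $f_J\ne h$. By Theorem 4.1, the network is within $d^{-1/2}$ of a function of $x_J$. Its $L^2$ distance from $h$ is thus at least $\|h-f_J\|_{L^2}-d^{-1/2}$.

**Monotone targets and generic biases.** View $h$ as a multilinear polynomial. Then $f_{\{i\}}$ depends on $x_i$ exactly when $\partial_ih(\mu)\ne0$, and in that case $i$ belongs to the closure. Each $\partial_ih$ is a nonzero polynomial, so it is nonzero at almost every $\mu$.

If $h$ is monotone, then $\partial_ih$ has constant sign on the cube and does not vanish identically. Therefore $\partial_ih(\mu)=\mathbb E[\partial_ih(x)]\ne0$ for every $\mu\in(-1,1)^I$. In both cases $J=I$. ∎
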